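# When Does the Robust Mean-Covariance Game Have a Value?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust mean-covariance problem is a game between an investor and nature. We ask for which utilities this game has a value in every market, so that randomizing the portfolio never helps. Utilities are nondecreasing, left-continuous and of subquadratic growth. Portfolio sets are compact and convex, and contain no riskless portfolio.

We first prove that the static robust portfolio always guarantees as much as an investor who sees the returns in advance if and only if the utility $u$ is convex, or attains a maximum $M$ with $\sqrt{M-u}$ concave on $\{u<M\}$. For every other utility that is bounded below, a lottery already beats all portfolios in some two-asset market. We also list the utilities whose game always has a value among those that are differentiable or have no concave parabolic arc, and show that some such restriction is needed. Finally, if $0\le u\le1$ and the static guarantee is $L$, then perfect information guarantees at most $2\sqrt L-L$, and this bound is sharp.

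## 1 Introduction

This paper studies the order of moves in the robust mean-covariance problem of Popescu [13]. An investor with utility $u$ chooses a portfolio $x\in\mathcal P$, knowing only that the return vector $\mathbf R$ has mean $\mu$ and covariance $\Sigma$. Her best guarantee is

$$(G)\qquad L=\max_{x\in\mathcal P}\ \inf_{\mathbf R\sim(\mu,\Sigma)}E[u(x'\mathbf R)].$$

Write $\mu_x=x'\mu$ and $\sigma_x^2=x'\Sigma x$. We make two standing assumptions.

- A *utility* is nondecreasing and left-continuous, with $u(r)=o(r^2)$ as $|r|\to\infty$.
- A *market* is a triple $(\mu,\Sigma,\mathcal P)$ with $\Sigma\succeq0$, $\mathcal P$ nonempty, compact and convex, and $\sigma_x>0$ on $\mathcal P$. In a *two-asset market*, $\mathcal P=\{(1-\theta,\theta):0\le\theta\le1\}$.

Popescu interprets $(G)$ as a game against nature and solves it by a projection property: nature can give any one portfolio any law with the right mean and variance. This lets nature answer each portfolio separately. It does not say whether one distribution answers all of them. That question concerns two further quantities:

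$$H=\inf_{\mathbf R\sim(\mu,\Sigma)}\ \sup_{x\in\mathcal P}E[u(x'\mathbf R)],\qquad W=\inf_{\mathbf R\sim(\mu,\Sigma)}E\Big[\max_{x\in\mathcal P}u(x'\mathbf R)\Big].$$

Clearly $L\le H\le W$. The game *has a value* if $H=L$. The number $H$ is also the best guarantee of a lottery over portfolios, and $W$ is the guarantee under perfect information, a robust version of the wait-and-see value [11].

As an example, consider the three pay schemes in [13]: a bonus for reaching a target, a commission above the target, and their sum. Under each of the first two, even perfect information adds nothing to the manager's guarantee. Under the sum, a biased coin can add 16%.

Saddle points for concave objectives are classical; see Žáčková [15] and Shapiro and Kleywegt [14]. For targets, $W=L$ follows from the Chebyshev inequality of Marshall and Olkin [12], which also underlies [1, 6]. Kim and Boyd [10] prove a minimax theorem for the Sharpe ratio when the moments are uncertain. Chen, He and Zhang [2] compute static guarantees for lower partial moments. Delage, Kuhn and Wiesemann [4] study which risk measures can make randomization useful, and Delage and Saif [5] quantify its value in mixed-integer problems. Cristi, Russo and Zhang [3] prove limits on randomized policies under moment information in pricing and stopping problems. We know of no earlier classification of the utilities with $H=L$ or $W=L$ over all convex portfolio sets.

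**Contributions and Structure.** Section 2 describes the robust objective through the quadratics that lie below $u$. Section 3 contains the classifications. Theorem 1 characterizes $W=L$ for all utilities. Theorem 2 characterizes $H=L$ for utilities that are bounded below, differentiable, or free of concave parabolic arcs. The main step shows that a value in two-asset markets forces global tangent inequalities on $u$. Section 4 applies the results to incentive schemes. Section 5 proves the sharp bound $W\le2\sqrt L-L$ for $0\le u\le 1$, in the spirit of the prophet regions of optimal stopping [8], and shows that lotteries can achieve the order $\sqrt L$. Two longer proofs are in the Appendix.

## 2 The Robust Objective and Its Minorants

Let $\mathcal N$ be the set of laws with mean $\mu$ and covariance at most $\Sigma$ in the semidefinite order.

**Proposition 1**

*(a) The infima in $L,H,W$ are unchanged, and are attained, when $\mathbf R$ ranges over $\mathcal N$.*

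*(b) $H$ is the supremum of the worst-case expected utility over finitely supported lotteries on $\mathcal P$.*

*(c) A strict inequality $H>L$ or $W>L$ persists when $\Sigma$ is replaced by $\Sigma+\varepsilon I$, for small $\varepsilon>0$.*

**Proof:** Given $\mathbf R\in\mathcal N$, replace it with probability $\varepsilon$ by $\mu+\boldsymbol\xi/\sqrt\varepsilon$, where $\boldsymbol\xi$ is centered, bounded uniformly in $\varepsilon$, and has covariance $\Sigma-(1-\varepsilon)\operatorname{Cov}\mathbf R$. The new law has covariance $\Sigma$. By subquadratic growth, each objective changes by $o(1)$, uniformly in $x$.

The set $\mathcal N$ is convex and weakly compact. The integrands are lower semicontinuous and subquadratic, so all three objectives are lower semicontinuous on $\mathcal N$. This proves (a).

Part (b) is Fan's minimax theorem [7]: the expected utility is affine in both the lottery and the law, and lower semicontinuous in the law on a compact convex set.

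For (c), the compact sets $\mathcal N(\Sigma+\varepsilon I)$ decrease to $\mathcal N(\Sigma)$. Hence the perturbed values of $H$ and $W$ converge to the original ones, while the perturbed value of $L$ is at most $L$. $\square$

From now on nature chooses from $\mathcal N$. If $\mathbf X$ has mean $\mu_x$ and variance at most $\sigma_x^2$, then

$$\mathbf R=\mu+\Sigma x\,(\mathbf X-\mu_x)/\sigma_x^2\tag{1}$$

belongs to $\mathcal N$ and satisfies $x'\mathbf R=\mathbf X$. This is the projection property for $\mathcal N$. It gives $L=\max_xV(\mu_x,\sigma_x)$, where

$$V(m,s)=\min\{E[u(\mathbf X)]:E\mathbf X=m,\ \operatorname{Var}\mathbf X\le s^2\}.$$

Minimizers may need three atoms, so we do not use the two-point formula in Proposition 2 of the working-paper version of [13].

A *minorant* is a polynomial $q\le u$ of degree at most two. Its *curvature* $\kappa(q)=-q''/2$ is nonnegative, and its *contacts* form the closed set $C(q)=\{q=u\}$. Put $q[m,s]=q(m)-\kappa(q)s^2$. We call $q$ *active* if $\kappa(q)>0$ and it has at least two contacts. An active minorant is *peaked* if its vertex is a contact. We use four facts.

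**(F1)** For $s>0$, $V(m,s)=\max_q q[m,s]$. This is standard moment duality [9]: $V$ is a finite convex function of $(m,m^2+s^2)$, and its supporting affine functions are the optimal minorants. Hence $V$ is locally Lipschitz on $\{s>0\}$, and its directional derivatives are maxima over the optimal minorants. For fixed $m$, optimal curvatures are nonincreasing in $s$. A feasible law and a minorant $q$ are both optimal exactly when the law is carried by $C(q)$ and, if $\kappa(q)>0$, has variance $s^2$.

**(F2)** Since $u$ is nondecreasing, $q'\ge0$ on $C(q)$. If $\kappa(q)>0$, then $C(q)$ is compact.

**(F3)** If $\kappa(q)<\kappa(\tilde q)$, no contact of $q$ lies strictly between two contacts of $\tilde q$. Indeed, $q-\tilde q$ is strictly convex, and nonpositive at those two points.

**(F4)** If $u$ is not convex, it has an active minorant. Otherwise all optimal minorants would be affine, and $u(m)=\lim_{s\downarrow0}V(m,s)$ would be a supremum of affine functions.

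**Lemma 1** *Let $q$ be active with curvature $\kappa_0$, and let $m$ lie strictly between two of its contacts. Let $q^\kappa$ maximize the value at $m$ among minorants of curvature $\kappa$. Take $I=(0,\kappa_0]$, extended slightly to the right if $m\notin C(q)$.*

*(a) For $\kappa\in I$, the minorant $q^\kappa$ is unique, has contacts on both sides of $m$, and is continuous in $\kappa$. Also $q^{\kappa_0}=q$.*

*(b) If $q^\kappa$ is peaked throughout a subinterval of $I$, then $u$ is constant on the interval swept by the vertices.*

**Proof:** Maximizers correspond to supporting lines at $m$ of the convex envelope of the superlinear function $u(r)+\kappa(r-m)^2$. So they exist, and $m$ lies in the convex hull of their contacts. A minorant with contacts on both sides of $m$ is the unique maximizer for its curvature, since any competitor differs from it by an affine function that is nonpositive at those contacts.

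The maximal value is concave in $\kappa$, hence continuous. The slopes at $m$ are locally bounded, because $q^\kappa(m\pm1)\le u(m\pm1)$. Thus limits of maximizers are maximizers. Finally, $m$ is not a contact for $\kappa<\kappa_0$ by (F3), nor for $\kappa$ slightly above $\kappa_0$ if $m\notin C(q)$. This proves (a).

Two vertices $b_1<b_2$ in (b) satisfy $0\le u(b_2)-u(b_1)\le(\sup I)(b_2-b_1)^2$. Since the vertices fill an interval, $u$ is constant on it. $\square$

A *chord* is a pair $a<b$ of contacts of an active minorant $q$ that are either adjacent in $C(q)$ or its two extreme points. For $0<p<1$ and any $a'<b'$, let $V_p(a',b')$ be the value of $V$ at the mean and standard deviation of the law $p\delta_{a'}+(1-p)\delta_{b'}$. Put

$$w_p(a',b')=p\,u(a')+(1-p)\,u(b')\ \ge\ V_p(a',b').$$

For a chord, $p\delta_a+(1-p)\delta_b$ is the *unique* minimizer at its moments. Indeed, any minimizer is carried by $C(q)$ and gives mean zero to $(r-a)(r-b)$, which does not change sign on $C(q)$.

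The optimal minorants at these moments are those that touch $u$ at $a$ and $b$. They have the form

$$\text{secant}+\kappa\,(r-a)(b-r),\qquad \kappa_-\le\kappa\le\kappa_+.$$

Write $q_-$ and $q_+$ for the flattest and the most curved. The chord is *kinked* if $q_-\ne q_+$. It is *sloped* if $q_-'(b)>0$, and *level* otherwise. By (F2), a level chord is not kinked, and its minorant is peaked at $b$. An active minorant that is not peaked has only sloped chords.

The last tool is the Marshall–Olkin construction [12]. Let

$$T(\alpha)=\max_{x\in\mathcal P}\frac{(\mu_x-\alpha)_+^2}{(\mu_x-\alpha)_+^2+\sigma_x^2}.$$

**Lemma 2** *If $T(\alpha)>0$, some two-point law in $\mathcal N$ has a state of probability $1-T(\alpha)$ in which $x'\mathbf R\le\alpha$ for all $x\in\mathcal P$.*

**Proof:** Let $x^*$ maximize $(\mu_x-\alpha)/\sigma_x$, with maximum $S$. Apply (1) at $x^*$ to the two-point law with full variance and lower atom $\alpha$. The low state has probability $1/(1+S^2)=1-T(\alpha)$, and there $\mathbf R=\mu-S\Sigma x^*/\sigma_{x^*}$. This vector is the gradient of $\mu_x-S\sigma_x$ at its maximizer $x^*$. Hence $x'\mathbf R\le x^{*\prime}\mathbf R=\alpha$ in that state. $\square$

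## 3 Utilities Whose Game Has a Value

Suppose that $u$ attains its maximum $M$. Put $J=\{u<M\}$ and $g=\sqrt{M-u}$ on $J$. Let $\hat u$ and $\hat g$ be the least concave majorants of $u$ on $\mathbb R$ and of $g$ on $J$. We say that $u$ is

- a **shortfall criterion** if $g$ is concave on $J$;
- a **hybrid** if its restriction to $J$ is continuous and each $r\in J$ satisfies $u(r)=\hat u(r)$ or $g(r)=\hat g(r)$.

Every shortfall criterion is a hybrid. A **notch** is a utility that equals an increasing affine function $\ell$ outside some interval $(a,b]$, and equals $\ell(b)$ on it. A **parabolic arc** of $u$ is a nondegenerate interval on which $u$ is a strictly concave quadratic.

**Theorem 1 (Perfect Information)** *We have $W=L$ in every market if and only if $u$ is convex or a shortfall criterion. For any other utility, $W>L$ in some two-asset market with $\Sigma\succ0$.*

**Theorem 2 (Value of the Game)**

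*(a) If $u$ is convex, concave, a hybrid or a notch, then $H=L$ in every market.*

*(b) Suppose that $u$ is differentiable or has no parabolic arc. If $u$ is in none of these four classes, then $H>L$ in some two-asset market with $\Sigma\succ0$.*

*(c) Suppose that $u$ is bounded below. If $u$ is neither convex nor a shortfall criterion, then $H>L$ in some two-asset market with $\Sigma\succ0$.*

For utilities bounded below there is thus no middle ground. Either perfect information is worthless in every market, or a lottery helps in some market.

### 3.1 Sufficiency

**Proposition 2** *Convex utilities and shortfall criteria have $W=L$. Concave utilities, hybrids and notches have $H=L$.*

**Proof:** If $u$ is convex, then $V(m,s)=u(m)$, and the point mass at $\mu$ gives $W=L$.

Let $u$ be concave or a hybrid. Take an optimal portfolio $x^*$ and an optimal minorant $q$ at its moments. Suppose first that $q$ is affine. If $u$ is concave, it is then affine. If $u$ is a hybrid, then $q$ is constant and $L=\min u$. Every portfolio then has a minimizing law carried by the half-line $\{u=\min u\}$, so $u(\mu_x)=L$. The point mass at $\mu$ again gives $W=L$.

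Now let $q$ be active. Since $q[\mu_x,\sigma_x]\le V(\mu_x,\sigma_x)\le L$, the portfolio $x^*$ maximizes $q[\mu_x,\sigma_x]$. Let $\mathbf X$ be any minimizing law at $x^*$, and define $\mathbf R$ by (1). The first-order condition at $x^*$ reads

$$E[q'(\mathbf X)\,(x-x^*)'\mathbf R]\le0\qquad(x\in\mathcal P).\tag2$$

This settles the matter in two situations.

(i) *$u=\hat u$ on the support of $\mathbf X$.* At these points a supporting line of $\hat u$ must be the tangent of $q$. So these tangents dominate $u$, and (2) gives $E[u(x'\mathbf R)]\le E[u(\mathbf X)]=L$. Thus $H=L$. This covers concave $u$, for which $\hat u=u$.

(ii) *$\mathbf X$ has two atoms $a<c$, with $q'(c)=0$ and $q(c)=M$.* Then (2) says that $x'\mathbf R\le a$ in the low state, for every $x$. In the high state, utility is at most $M$. Thus $W=L$.

If $u$ is a shortfall criterion, or a hybrid for which (i) fails, there is a contact $a\in J$ such that $g=\hat g$ near $a$ in $J$. The function $G=\sqrt{M-q}$ dominates $g$ and equals it at $a$. Hence the tangent of $G$ at $a$ dominates the concave function $\hat g$ throughout $J$. If $\max q<M$, then $G$ is strictly convex and $a$ is the only contact, which is impossible. So $q$ is peaked at a point $c$ with $q(c)=M$.

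Lift $C(q)$ to the parabola $(r,r^2)$. Follow the ray from the lift of $c$ through the moments of $\mathbf X$ until it leaves the convex hull of the lifted set. The exit point shows that $\mathbf X$ can be chosen in one of two ways: on two points $a<c$, which is (ii), or on three points $a_1<a_2<c$ with $a_1,a_2$ adjacent contacts.

In the second case $G$ is affine on $J$, so $g<G=\hat g$ on $(a_1,a_2)$. This cannot happen for a shortfall criterion. For a hybrid it forces $u=\hat u$ on $(a_1,a_2)$, and by continuity at $a_1$ and $a_2$. So (i) applies.

Finally, let $u$ be a notch, normalized so that $\ell(r)=r$. Then $L\ge\max_x\mu_x$. If $T=T(a)$ is zero, the point mass at $\mu$ attains this bound. Otherwise, the portfolio attaining $T$ has the moments of a law $(1-T)\delta_a+T\delta_{b'}$. We claim that $L\ge(1-T)a+Tb$. If $b'\ge b$, the mean of that portfolio gives the claim. If $b'<b$, the parabola with vertex $(b',b)$ through $(a,a)$ is a minorant, and it gives the claim.

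Now use the law of Lemma 2 with $\alpha=a$. A portfolio whose high return lies outside $(a,b)$ earns $\mu_x$. Any other earns at most $(1-T)a+Tb$. Hence $H=L$. $\square$

### 3.2 Necessity

In this subsection we assume:

**(A)** *$H=L$ in every two-asset market.*

By Proposition 1(c), it makes no difference whether (A) is required only for $\Sigma\succ0$.

**Lemma 3** *Let $(a,b)$ be a chord and let $a'<b'$. If $V_p\le w_p(a,b)$ on the segment from $(a,b)$ to $(a',b')$, then $w_p(a',b')\le w_p(a,b)$.*

**Proof:** Take two perfectly correlated assets with the moments of $p\delta_a+(1-p)\delta_b$ and $p\delta_{a'}+(1-p)\delta_{b'}$. Their portfolios trace the segment, so $L=w_p(a,b)$. A law attaining $H=L$ is a minimizer for the first asset, which therefore has law $p\delta_a+(1-p)\delta_b$. Since $\Sigma$ has rank one, the second asset equals $a'$ and $b'$ in the corresponding states. Its expected utility is at most $H$. $\square$

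The next lemma is the central step. It turns this two-point inequality into global information about $u$.

**Lemma 4** *Let $(a,b)$ be a sloped chord, and let $\ell_a,\ell_b$ be the tangents of $q_-$ at $a,b$. Then $u\le\ell_a$ on $(-\infty,a]$ and $u\le\ell_b$ on $[b,\infty)$. If the chord is not kinked, both inequalities hold on $\mathbb R$.*

**Proof:** Write $q=q_-$ and $h=u-q\ge0$. Both $q'(a)$ and $q'(b)$ are positive. Call a direction $(\delta_a,\delta_b)$ *admissible* if it points outward, meaning $\delta_a<0<\delta_b$. If the chord is not kinked, also admit inward directions, $\delta_a>0>\delta_b$. By (F1), the derivative of $V_p$ at $(a,b)$ in an admissible direction is

$$D=p\,q'(a)\delta_a+(1-p)\,q'(b)\delta_b.$$

When $D<0$, Lemma 3 applies to short segments. For small $\theta>0$ it gives

$$p\,h(a+\theta\delta_a)+(1-p)\,h(b+\theta\delta_b)\le-\theta D+O(\theta^2).$$

We may vary the direction so that $D\uparrow0$. Hence $h$ has one-sided derivative zero at $a$ and at $b$, on each admissible side.

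Now write $\{c,e\}=\{a,b\}$. Fix an admissible displacement $\delta$ of $c$, with $c+\delta\in(a,b)$ if it is inward. Choose $\eta$ of the opposite sign such that $\Delta=q'(c)\delta+q'(e)\eta<0$. For small $\varepsilon>0$ and $0\le\theta\le1$, let

$$\mathbf X_\theta=\begin{cases}c+\theta\delta&\text{with probability }\varepsilon,\\ e+\theta\varepsilon\eta/(1-\varepsilon)&\text{with probability }1-\varepsilon.\end{cases}$$

Concavity of $q$ gives $E[q(\mathbf X_\theta)]\le E[u(\mathbf X_0)]+\varepsilon\theta\Delta$. The two-point law with the moments of $\mathbf X_\theta$ and one atom at $c$ has its other atom at $e_\theta$, where

$$e_\theta-e=\frac{E[(\mathbf X_\theta-c)(\mathbf X_\theta-e)]}{E[\mathbf X_\theta-c]}=O(\varepsilon\theta).$$

This atom lies on the same side of $e$ as $e+\eta$, so $h(e_\theta)=o(\varepsilon\theta)$. Therefore the value of $V$ at the moments of $\mathbf X_\theta$ is at most

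$$E[q(\mathbf X_\theta)]+h(e_\theta)\le E[u(\mathbf X_0)]+\varepsilon\theta\Delta+o(\varepsilon\theta).$$

For small $\varepsilon$, this is at most $E[u(\mathbf X_0)]$ for all $\theta\in[0,1]$. Lemma 3 gives $E[u(\mathbf X_1)]\le E[u(\mathbf X_0)]$. Using $u\ge q$ at the atom near $e$, we obtain

$$u(c+\delta)-u(c)\le-q'(e)\eta+O(\varepsilon).$$

Let $\varepsilon\downarrow0$ and then $\Delta\uparrow0$. This yields $u(c+\delta)\le u(c)+q'(c)\delta$.

The outward inequalities follow. For a chord that is not kinked, we also get $u\le\min(\ell_a,\ell_b)$ on $(a,b)$. It remains to note that $\ell_b\le\ell_a$ on $[b,\infty)$ and $\ell_a\le\ell_b$ on $(-\infty,a]$. $\square$

**Proposition 3** *Assume (A), and let $u$ be nonconvex. If no chord is kinked, then $u$ is concave or a hybrid. If no chord is sloped, then $u$ is a shortfall criterion.*

**Proof:** In both cases no chord is kinked.

*Step 1: a peaked minorant has maximum $\sup u$.* Let $q$ have extreme contacts $a<b$ and vertex $b$. Apply Lemma 1 with $m\in(a,b)$. Let $\kappa^*$ be the infimum of those $\kappa$ for which the family is peaked throughout $[\kappa,\kappa_0]$. For $\kappa^*<\kappa\le\kappa_0$ the vertices have height $u(b)$, and by (F3) they lie in $[b,\infty)$.

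If $\kappa^*=0$, the inequality $q^\kappa(a)\le u(a)<u(b)$ forces the vertices to tend to $+\infty$. So $u(b)=\sup u$.

If $\kappa^*>0$, lower semicontinuity shows that $q^{\kappa^*}$ is peaked, at a point $b^*$ of height $u(b)$. Along some sequence $\kappa\uparrow\kappa^*$, the minorant $q^\kappa$ is not peaked. By (F2) and (F3), its largest contact lies between $b^*$ and its vertex, and so tends to $b^*$. By Lemma 4, its tangent at that contact dominates $u$. These tangents converge to the constant $u(b)$, so again $u(b)=\sup u$.

*Step 2: every jump of $u$ lands at its maximum.* Suppose that $u(a+)>u(a)$. The convex envelope of $u(r)+\kappa r^2$ is continuous, so it lies strictly below this function just to the right of $a$. This gives a chord $a'\le a<b'$ of a minorant of curvature $\kappa$.

By (F2), $\kappa(b'-a')^2\le u(b')-u(a')$. Hence $b'-a'\to0$ as $\kappa\to\infty$. The slope at $a'$ exceeds the secant slope, which tends to infinity. If these chords were sloped for arbitrarily large $\kappa$, Lemma 4 would give $u(a-1)=-\infty$. So they are eventually level, and Step 1 gives $u(a+)=\max u$.

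*Step 3: conclusion.* Contacts of optimal minorants are dense, since a minimizer at $(m,s)$ has a support point within $s$ of $m$. Let $r$ be a contact of an optimal minorant $q$. There are three cases.

- *$q$ is active and not peaked.* We claim that its tangent $\ell_r$ dominates $u$. This is clear on $C(q)$. If $t\notin C(q)$, some chord endpoint $e$ lies weakly between $r$ and $t$. Lemma 4 and concavity give $u(t)\le\ell_e(t)\le\ell_r(t)$. Thus $u$ equals its concave majorant at $r$.
- *$q$ is peaked.* By Step 1, $u$ attains its maximum $M=\max q$. Then $\sqrt{M-q}$ is an affine majorant of $g$ on $J$. So $g(r)=\hat g(r)$ if $r\in J$.
- *$q$ is affine.* No chord can be sloped, since $q$ cannot lie below two lines of different slopes. By (F4) and Step 1, $u$ attains its maximum. Hence $q$ is constant and $u(r)=\min u$. Again $g(r)=\hat g(r)$.

Each of the equalities $u=\hat u$ and $g=\hat g$ is preserved under limits from the left. If $u$ does not attain its maximum, only the first case occurs, and $u$ is concave. Otherwise Step 2 shows that $u$ is a hybrid. If no chord is sloped, the first case never occurs, and $g=\hat g$ on $J$. $\square$

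The remaining possibility is treated in the Appendix.

**Proposition 4** *Assume (A). If $u$ has a kinked chord and no parabolic arc, then $u$ is a notch.*

**Proof of Theorems 1 and 2:** Sufficiency is Proposition 2. Assume (A).

A kinked chord gives two minorants that touch $u$ at one point with different slopes, which is impossible if $u$ is differentiable. So Propositions 3 and 4 prove Theorem 2(b). If $u$ is bounded below, the inequality $u\le\ell_a$ of Lemma 4 excludes sloped chords. So Proposition 3 proves Theorem 2(c).

For Theorem 1, suppose that $W=L$ in all two-asset markets with $\Sigma\succ0$, and hence in all two-asset markets. Then (A) holds. Suppose that $(a,b)$ is a sloped chord. Take a short outward segment to $(a',b')$ with $D<0$, and form the market of Lemma 3. A law attaining $W=L$ again gives the two assets the returns $(a,a')$ and $(b,b')$ in its two states. Perfect information then earns $p\,u(a)+(1-p)\,u(b')$. This exceeds $L$, because $u(b')\ge q_-(b')>u(b)$. So no chord is sloped, and Proposition 3 applies. $\square$

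The hypothesis of Theorem 2(b) cannot simply be dropped. The next result is also proved in the Appendix.

**Proposition 5** *The utility $u(r)=4r+(1-r^2)_+$ belongs to none of the four classes, yet $H=L$ in every market.*

## 4 Applications to Incentive Schemes

### 4.1 Schemes under Which Information Is Worthless

By Theorem 1, $W=L$ in every market for each of the following:

- the target $\mathbf 1_{\{r>\alpha\}}$;
- the commission $(r-\alpha)_+$ and the capped commission $\min\{(r-\alpha)_+,c\}$;
- the penalties $-(\alpha-r)_+^\gamma$ with $0<\gamma<2$, including the nonconcave range $\gamma<1$.

For these schemes, a mean-variance efficient portfolio guarantees as much as any rule that observes the returns before investing.

### 4.2 Schemes That Reward Randomization

By Theorem 2(c), a lottery beats every portfolio in some two-asset market under each of the following:

- a target plus a commission, capped or not;
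- a bonus with two tiers;
- any nonconstant bounded utility that never attains its supremum.

By Theorem 2(b), the same holds for the S-shaped power utility of prospect theory.

**Example 1.** Let $u(r)=\mathbf 1_{\{r>0\}}+r_+$. Take the assets $\mathbf X$ and $3\mathbf X-2$, where $\mathbf X$ has mean and variance 1. The uniform law on $\{0,2\}$ is feasible for every portfolio, so $L\le3/2$. Cantelli's inequality shows that the first asset attains this value.

Now choose the second asset with probability $1/4$ and the first otherwise. Checking the ranges $r\le0$, $0<r\le2/3$ and $r>2/3$ gives

$$\tfrac34u(r)+\tfrac14u(3r-2)\ \ge\ \tfrac12+\tfrac32r-\tfrac1{98}(3r-7)^2 .$$

Hence $H\ge171/98>1.16\,L$. The second asset has the same mean as the first and nine times its variance. So the improvement requires leaving the efficient frontier.

## 5 The Size of the Gap

We now bound what information or randomization can add when the utility is bounded.

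**Theorem 3**

*(a) If $0\le u\le1$, then $H\le W\le2\sqrt L-L$ in every market. In particular, $W-L\le1/2$.*

*(b) For every $\lambda\in(0,1)$ and $\varepsilon>0$, some utility with values in $[0,1]$ and some market satisfy $L\le\lambda+\varepsilon$ and $W\ge2\sqrt\lambda-\lambda-\varepsilon$.*

*(c) For every $t\in(0,1/2)$, some utility with values in $[0,1]$ and some two-asset market satisfy $L=t^2$ and $H\ge t/8$.*

**Proof:** (a) Cantelli's inequality gives $L\ge u(\alpha)T(\alpha)$. With $T=T(\alpha)$, Lemma 2 then gives

$$W\le(1-T)\,u(\alpha)+T\le L(1-T)/T+T.$$

By continuity, $T(\alpha)$ takes every value in $(0,1)$. Let $T\to\sqrt L$.

(b) Fix a grid $S_1>\dots>S_k=\sqrt{\lambda/(1-\lambda)}$ of mesh at most $\eta$, and put $h_j=\lambda(1+S_j^{-2})$. For large $N$, take the perfectly correlated assets $N^j(S_j+\mathbf z)$, $1\le j\le k$, where $\mathbf z\sim(0,1)$. Let $\mathcal P$ be the simplex. Put $c_0=0$, $c_k=\infty$, and $c_j=N^{j+1/2}$ otherwise. Define $u=0$ on $(-\infty,0]$ and $u=h_j$ on $(c_{j-1},c_j]$.

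A portfolio has standard deviation $s=\sum_i x_iN^i$ and mean $Ss$, where $S$ is the average of the $S_i$ with weights $x_iN^i/s$. Nature can put mass $S^2/(1+S^2)$ at $s(S+1/S)$ and the rest at 0. If the upper atom lies in $(c_{j-1},c_j]$, the indices $i<j$ have total weight $O(N^{-1/2})$. Then $S\le S_j+O(N^{-1/2})$. Consequently $L\le\lambda+O(N^{-1/2})$.

With perfect information, the investor earns at least $h_j$ whenever $\mathbf z>-S_j+\eta$, provided $N$ is large. Define

$$\psi(z)=\min\{1,\lambda(1+z^{-2})\}\quad(z<0),\qquad\psi(z)=1\quad(z\ge0).$$

She earns at least $\psi(\mathbf z-2\eta)$, except on the event $\mathbf z\le-S_1+\eta$, whose probability is at most $(S_1-\eta)^{-2}$. Since $\psi$ is uniformly continuous, it suffices to show that $E[\psi(\mathbf z)]\ge2\sqrt\lambda-\lambda$.

Put $\tau=\sqrt\lambda$ and $y=-z\sqrt{(1-\tau)/\tau}$. For $y>0$ we have $1-y^{-2}\le2(y-1)$, so

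$$1-\lambda(1+z^{-2})=(1-\tau)\big[1+\tau(1-y^{-2})\big]\le(1-\tau)\big[1+\tau(y-1)\big]^2.$$

The last expression therefore dominates $1-\psi(z)$ for every real $z$. Its expectation is at most $(1-\tau)^2$, as required.

(c) Let $u$ equal $0$, $t$ and $1$ on $(-\infty,0]$, $(0,1]$ and $(1,\infty)$. Let $\mathbf X$ have mean $t$ and variance $t(1-t)$, and take $t+(\mathbf X-t)(1-t)/t$ as the second asset. The law on $\{0,1\}$ with mean $t$ is feasible for every portfolio, so $L\le t^2$. Cantelli's inequality gives equality.

A fair coin between the two assets earns at least $\frac12[tP(\mathbf X>0)+P(\mathbf X>2t)]$. Since $E\mathbf X^2\le t$, the Cauchy–Schwarz inequality gives

$$t=E\mathbf X\le2t\,P(\mathbf X>0)+\sqrt{t\,P(\mathbf X>2t)}.$$

So $P(\mathbf X>0)\ge1/4$ or $P(\mathbf X>2t)\ge t/4$. In either case the coin earns at least $t/8$. $\square$

## 6 Conclusions

The projection property solves the static robust problem for general utilities, but only special utilities make its solution part of a saddle point in every market. Among utilities bounded below, these are the convex ones and those whose shortfall has a concave square root. For all others in that class, a lottery can raise the guarantee, and the factor gained has no uniform bound.

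Two questions remain open. We have not classified the utilities with $H=L$ that are unbounded below and have both a kinked chord and a parabolic arc; Proposition 5 shows that further examples occur there. Also, Theorem 3 is sharp for $W$, but determines the largest possible $H$ only up to a constant factor.

## Appendix

**Proof of Proposition 4:** Let $(a,b)$ be kinked, with minorants $q_-$ and $q_+$. The chord is sloped, and $q_+'(a)>q_-'(a)$. We use the following observation.

**(O)** There is no sequence of sloped chords with left endpoints tending to $a$ whose flattest minorants converge to a quadratic $q$ with $q(a)=u(a)$ and $q'(a)>q_-'(a)$.

Otherwise Lemma 4 would give $u(r)\le u(a)+q'(a)(r-a)$ for $r<a$. This contradicts $u\ge q_-$ near $a$.

*Step 1.* Let $a<c\le b$, and let $q$ be the most curved minorant touching at $a$ and $c$. Suppose that $\kappa(q)>0$ and $q'(a)>q_-'(a)$. We show that $q$ has no contact in $(a,c)$ and is peaked at $c$, and that there is a level chord $(a',c')$ with $a\le a'<c'<c$ and $u(c')=u(c)$.

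Suppose that $q$ has a contact in $(a,c)$. Since $C(q)$ contains no interval, it has adjacent pairs in $[a,c)$ whose left endpoints tend to $a$. Their flattest minorant is $q$, because a flatter one would exceed $u$ at $c$. They are sloped, which contradicts (O).

Next fix $m\in(a,c)$, and let $\kappa\downarrow\kappa(q)$ in Lemma 1. Let $(a_\kappa,c_\kappa)$ be the adjacent contacts of $q^\kappa$ around $m$. By (F3) they lie in $[a,c]$. They converge to $(a,c)$, since their limit points are contacts of $q$. They differ from $(a,c)$, by maximality of $\kappa(q)$. By (F3) again, their flattest minorant has curvature in $[\kappa(q),\kappa]$, so it converges to $q$.

By (O), these chords are level for all $\kappa$ close to $\kappa(q)$. Thus $q^\kappa$ is peaked at $c_\kappa$, and $q$ is peaked at $c$. Lemma 1(b) gives $u(c_\kappa)=u(c)$. Finally $c_\kappa<c$, since otherwise $q^\kappa<q$ away from $c$.

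In particular, $q_+$ is peaked at $b$ and has no contact in $(a,b)$. Put $M=u(b)$.

*Step 2: a level chord with $a\le a'<c'<b$ and $u(c')=M$ has $a'=a$.* Fix $p$ and put $v=w_p(a',c')$. For $c'\le r\le b$ we have $V_p(a',r)\le w_p(a',r)=v$.

If $V_p(a',b)<v$, then $V_p(a',r)\le v$ also for $r$ slightly above $b$. Lemma 3 then gives $u(r)\le M$ for such $r$, contradicting $u\ge q_-$. So $V_p(a',b)=w_p(a',b)$, and some minorant $q$ touches at $a'$ and $b$.

If $a'>a$, then $q-q_+$ is nonpositive at $a$, positive at $a'$ and zero at $b$. This forces $q'(b)<q_+'(b)=0$, contrary to (F2).

*Step 3: $u=M$ on $(a,b]$.* Let $\mathcal S$ be the set of $c\in(a,b]$ for which the parabola with vertex $(c,M)$ through $(a,u(a))$ is a minorant. This set is closed in $(a,b]$ and contains $b$, and $u=M$ on it. For $c\in\mathcal S$, that parabola is the most curved minorant touching at $a$ and $c$, by (F2). Its slope at $a$ is at least $q_+'(a)$. Steps 1 and 2 therefore produce a smaller element of $\mathcal S$. Hence $\inf\mathcal S=a$.

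*Step 4: $q_-$ is affine.* Fix $b_0\in\mathcal S\setminus\{b\}$. Then $(a,b_0)$ is a chord, and $w_p(a,b_0)=w_p(a,b)$. We claim that, for small $\delta>0$, any two points

$$a'\in[a-2\delta,a-\delta],\qquad b'\in[b+\delta,b+2\delta]$$

are contacts of a common minorant.

Suppose not, and choose $p$ with $w_p(a',b')=w_p(a,b)$. By Lemma 4, $u$ lies between $q_-$ and its tangents outside $(a,b)$. So $p$ stays in a compact subset of $(0,1)$ as $\delta\to0$. By (F1), $V_p(a',b')<w_p(a',b')$. After lowering $p$ slightly,

$$V_p(a',b')<w_p(a,b)<w_p(a',b').\tag3$$

Consider the segment from $(a,b_0)$ to $(a',b')$. While the second coordinate is at most $b$, we have $V_p\le w_p\le w_p(a,b)$.

On the rest of the segment, both atoms lie outside $[a,b]$ and within $2\delta$ of its endpoints. The variance then exceeds that of the law on $\{a,b\}$ with the same mean. By (F1), the optimal minorants have curvature at most $\kappa_-$. Their limit points as $\delta\to0$ are optimal for the chord $(a,b)$, and so equal $q_-$. The derivative of $V_p$ along this part of the segment is therefore

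$$(1-p)\,q_-'(b)\,(b-b_0)+o(1)>0.$$

Thus $V_p\le w_p(a,b)$ on the whole segment, and Lemma 3 contradicts (3). This proves the claim.

Let $q_1$ touch at $a-2\delta$ and $b+\delta$. Let $q_2$ touch at $a'>a-2\delta$ and $b'>b+\delta$ in the ranges above. The quadratic $q_1-q_2$ weakly alternates in sign at these four points, so it vanishes. Hence $u=q_1$ on an interval. Since $u$ has no parabolic arc, $q_1$ is affine.

By Lemma 4, the slope of $q_1$ is at least $q_-'(a)$ and at most $q_-'(b)$. So $q_-$ is affine. Lemma 4 now gives $u=q_-$ outside $(a,b)$, and by Step 3, $u$ is a notch. $\square$

**Proof of Proposition 5:** The utility is continuous and unbounded above, and is neither convex nor concave. So it is in none of the four classes.

Write $u=\max(4r,q)$ with $q(r)=1+4r-r^2$, and put $m_1=L/4$. Then $\mu_x\le m_1$ and $q[\mu_x,\sigma_x]\le L$ on $\mathcal P$. If $|m_1|\ge1$, the point mass at $\mu$ gives $H\le u(m_1)=L$.

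Otherwise the circle $q[m,s]=L$, centered at $(2,0)$, passes through $y_1=(m_1,\sqrt{1-m_1^2})$. Let $x^*$ maximize $q[\mu_x,\sigma_x]$, and put $\beta_x=x'\Sigma x^*/\sigma_{x^*}$. By the first-order condition, all points $(\mu_x,\beta_x)$ lie on or beyond the tangent to this circle at some $(m_0,s_0)$ with $m_0<2$ and $s_0>0$.

If $m_0>m_1$, they also lie on or beyond the tangent at $y_1$. Indeed, $\mu_x\le m_1$, and the outward normal at $y_1$ is a nonnegative combination of $(-1,0)$ and the normal at $(m_0,s_0)$. We may therefore assume $m_0\le m_1$, which gives $m_0^2+s_0^2\le1$. With $S=s_0/(2-m_0)$ and $t=\beta_x-s_0$, we have

$$\mu_x\le\min(m_0+St,\ m_1).\tag4$$

Let $\mathbf z\sim(0,1)$ be a two-point variable, and put $\mathbf X_t=m_0+St+(s_0+t)\mathbf z$. Require the atoms of $\mathbf X_0$ to satisfy $-1\le a\le0\le b\le1$. The permitted laws form a compact interval, which contains the law on $\pm\sqrt{m_0^2+s_0^2}$.

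We have $E[q'(\mathbf X_0)(S+\mathbf z)]=0$, and $q'>0$ on $[-1,1]$. So, as $t$ grows, the atom starting at $a$ decreases and the atom starting at $b$ increases. Let $t_a,t_b\ge0$ be the times at which they reach $-1$ and $1$.

At one end of the permitted interval, $t_a=0$ or $b=0$. At the other, $t_b=0$ or $a=0$. By the intermediate value theorem, we can choose $\mathbf z$ so that one of the following holds:

$$t_a=t_b;\qquad b=0\text{ and }t_b\le t_a;\qquad a=0\text{ and }t_a\le t_b.$$

The tangent of $q$ at $a$ dominates $u$ on $[-1,\infty)$, the tangent at $b$ does so on $(-\infty,1]$, and the tangent at $0$ does so everywhere. Hence, for all $t\le t^*=\max(t_a,t_b)$,

$$E[u(\mathbf X_t)]\le E[q(\mathbf X_0)]+t\,E[q'(\mathbf X_0)(S+\mathbf z)]=L.$$

In particular, $m_0+St^*\le m_1$.

Nature now plays $\mathbf R=\mu+\Sigma x^*\mathbf z/\sigma_{x^*}$, so that $x'\mathbf R=\mu_x+\beta_x\mathbf z$. If $t\le t^*$, then (4) gives $x'\mathbf R\le\mathbf X_t$, and the expected utility is at most $L$. If $t>t^*$, then $x'\mathbf R$ is at most $\min(m_0+St,m_1)+\beta_x\mathbf z$. Both atoms of this variable lie outside $(-1,1)$, so its expected utility is at most $4m_1=L$. Thus $H=L$. $\square$

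## References

[1] D. Bertsimas and I. Popescu. Optimal inequalities in probability theory: A convex optimization approach. *SIAM Journal on Optimization*, 15(3):780–804, 2005.

[2] L. Chen, S. He, and S. Zhang. Tight bounds for some risk measures, with applications to robust portfolio selection. *Operations Research*, 59(4):847–865, 2011.

[3] A. Cristi, M. Russo, and J. Zhang. Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090, 2026.

[4] E. Delage, D. Kuhn, and W. Wiesemann. "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science*, 65(7):3282–3301, 2019.

[5] E. Delage and A. Saif. The value of randomized solutions in mixed-integer distributionally robust optimization problems. *INFORMS Journal on Computing*, 34(1):333–353, 2022.

[6] L. El Ghaoui, M. Oks, and F. Oustry. Worst-case value-at-risk and robust portfolio optimization: A conic programming approach. *Operations Research*, 51(4):543–556, 2003.

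[7] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

[8] T. P. Hill. Prophet inequalities and order selection in optimal stopping problems. *Proceedings of the American Mathematical Society*, 88:131–137, 1983.

[9] K. Isii. On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14:185–197, 1962.

[10] S.-J. Kim and S. Boyd. A minimax theorem with applications to machine learning, signal processing, and finance. *SIAM Journal on Optimization*, 19(3):1344–1367, 2008.

[11] A. Madansky. Inequalities for stochastic linear programming problems. *Management Science*, 6(2):197–204, 1960.

[12] A. W. Marshall and I. Olkin. Multivariate Chebyshev inequalities. *Annals of Mathematical Statistics*, 31(4):1001–1014, 1960.

[13] I. Popescu. Robust mean-covariance solutions for stochastic optimization. INSEAD Working Paper 2004/04/TM. Revised version in *Operations Research*, 55(1):98–112, 2007.

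[14] A. Shapiro and A. J. Kleywegt. Minimax analysis of stochastic problems. *Optimization Methods and Software*, 17:523–542, 2002.

[15] J. Žáčková. On minimax solutions of stochastic linear programming problems. *Časopis pro Pěstování Matematiky*, 91:423–429, 1966.
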